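# Sharp noise exponents for the sequence convergence of the inexact proximal DC algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Jiang, Cheng and Zhu showed that several inexact algorithms converge on coercive semi-algebraic problems under noise $\mathcal O(k^{-\alpha})$ with $\alpha>1$. For the proximal DC algorithm they assume that the concave part has a Lipschitz gradient, which the exact algorithm does not need. We determine the cost of weakening this assumption when the noise is added to the iterates.

Let the gradient be $\nu$-Hölder, where $\nu=0$ allows a nonsmooth concave part. Over all semi-algebraic problems in all dimensions, with stepsize below $1/L$, the critical exponent for the convergence of bounded sequences is $2/(1+\nu)$. At the critical exponent, convergence can fail if $\nu\in\{0,1\}$. It always holds if $0<\nu<1$, although for rational $\nu$ the length can be infinite.

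For $\nu=0$ we give an explicit problem in $\mathbb R^6$, with starting points from which the exact algorithm converges linearly. Under Gaussian noise of size $\eta_0(k+1)^{-2}$, its iterates cluster at every point of a circle of global minimizers, with probability tending to one as $\eta_0\to0$.

## 1 Introduction

Many nonconvex models take the form

$$\min_{x\in\mathbb R^N}\ \Xi(x)=f(x)+g(x)-h(x),\tag{1}$$

with $f$ smooth and $h$ convex. The proximal DC algorithm linearizes $f-h$ and applies the proximal map of $g$. For $\nu\in[0,1]$, we study it under the following hypothesis.

**Assumption $(A_\nu)$.** The functions $f,g,h$ are semi-algebraic, $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $h$ is finite and convex. The stepsize $\gamma>0$ satisfies $\gamma L<1$. If $\nu>0$, then $h$ is differentiable and $\nabla h$ is $\nu$-Hölder on bounded sets.

Sun, Jiang, Cheng and Zhu [18] extended the framework of [2] to algorithms with noise $\mathcal O(k^{-\alpha})$, $\alpha>1$. They used the zero function to show that this exponent cannot be lowered. Their result for (1), [18, Proposition 4], requires $\nabla h$ to be Lipschitz.

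### 1.1 Motivation: noisy iterates and a nonsmooth concave part

The opening example of [18] adds an error to each computed iterate, as rounding would. For problem (1), this gives

$$u^k=x^k+e^k,\qquad p^k\in\partial h(u^k),\qquad x^{k+1}\in\mathbf{prox}_{\gamma g}\big(u^k-\gamma\nabla f(u^k)+\gamma p^k\big).\tag{2}$$

In [18, Section 4.4], the error is instead added to the argument of the proximal map. When $\nabla h$ is Lipschitz and $\gamma L<1$, the two models are equivalent (Remark 1).

The Lipschitz assumption excludes common choices of $h$, such as norms and finite maxima, and it is unnecessary for the exact algorithm [15]. One might therefore expect $\alpha>1$ to suffice for (2) without it. We show that it does not suffice for any $\nu<1$.

### 1.2 Sharp exponents, examples and proof

Put

$$\alpha_\nu=\frac2{1+\nu}.$$

Consider all problems satisfying $(A_\nu)$, in all dimensions, and all bounded sequences generated by (2) with $\|e^k\|=\mathcal O(k^{-\alpha})$. Theorem 1 gives the following necessary and sufficient conditions.

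| Concave part | All sequences converge | All have finite length |
|---|---|---|
| $\nu=1$ (the case of [18]) | $\alpha>1$ | $\alpha>1$ |
| $0<\nu<1$ | $\alpha\ge\alpha_\nu$ | $\alpha>\alpha_\nu$ (for rational $\nu$) |
| $\nu=0$ | $\alpha>2$ | $\alpha>2$ |

An error of norm $\eta$ can raise the Lyapunov function by order $\eta^{1+\nu}$, which pays for a step of length $\eta^{(1+\nu)/2}$. This explains why $\alpha>\alpha_\nu$ is sufficient. A matching lower bound needs one fixed semi-algebraic problem that sustains almost this amplification forever and turns it into a drift.

For $\nu=0$, we let the noise switch between two quadratic pieces of $h$. For $0<\nu<1$, we couple rotations of increasing radii, like a train of gears. The noise turns the smallest wheel, and the largest one rotates without limit.

At $\alpha=\alpha_\nu$ the length can be infinite, so the usual Kurdyka–Łojasiewicz (KŁ) argument cannot prove convergence. For $0<\nu<1$, we show instead that the steps are almost annihilated by an oblique projection onto a suitable stratum.

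### 1.3 Related work

Sequence convergence of exact DC algorithms was proved in [1, 13] when one component has a Lipschitz gradient. Potentials involving $h^*$ remove this assumption [4, 15]. For inexact DC methods, [21] treats relative stopping criteria, and [10] studies accumulation points under $\varepsilon$-subgradient errors. Feng and Yuan [9] perturb the iterates at random on purpose and prove subsequential convergence to directional stationary points.

General KŁ frameworks with errors were developed after [18] in [17, 20]. For weakly convex potentials and constant steps, Xu, Li and Pong [20] allow $\varepsilon_k$-subgradients with $\varepsilon_k=\mathcal O(k^{-\alpha})$, $\alpha>2$. These are sufficient conditions. For $\varepsilon$-subgradients, the exponent $2$ is already forced by a quadratic, whose $\varepsilon$-subdifferential has width of order $\sqrt\varepsilon$. That observation gives no lower bound for (2), where a quadratic $h$ tolerates every $\alpha>1$. We know of no earlier lower bound for (2) beyond the exponent $1$.

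Several ideas below are borrowed:

- Our Lyapunov function is Toland's dual [19] plus a tail sum of the noise, as in [18].
- Instability under switching between stable maps is classical [14].
- Convex interpolation is used to build counterexamples in [7].
- Polynomially thin neighborhoods of strata are used for the subgradient method in [8, 12].

### 1.4 Contribution and organization

The new results are the lower bounds (Propositions 3 and 4) and convergence at the critical exponent (Proposition 2). Proposition 1 adapts known KŁ arguments, and we include it because its estimates are needed later.

Section 2 collects the tools. Section 3 proves the convergence results. Section 4 constructs the examples and derives Theorem 1. Section 5 concludes.

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We regard $\mathbb C^n$ as the Euclidean space $\mathbb R^{2n}$.

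### 2.1 Subdifferential and convex extension

We write $\partial$ for the limiting subdifferential and $J^*$ for the Fenchel conjugate of $J$. If $J$ is finite and $\mu$-strongly convex, then $J^*$ is finite and $\nabla J^*=(\partial J)^{-1}$ is $1/\mu$-Lipschitz. A point $x$ is *critical* for (1) if $0\in\nabla f(x)+\partial g(x)-\partial h(x)$.

**Lemma 1** ([3, Theorem 4.11]). *Let $\nu\in(0,1)$ be rational and $r=1+1/\nu$. Let $E\subset\mathbb R^N\times\mathbb R^N\times\mathbb R$ be a nonempty semi-algebraic set such that*

$$\tilde F-F-\langle p,\tilde X-X\rangle\ge c\|\tilde p-p\|^r\qquad\text{for all }(X,p,F),(\tilde X,\tilde p,\tilde F)\in E.$$

*Then there is a convex semi-algebraic function $J:\mathbb R^N\to\mathbb R$ with $\nu$-Hölder gradient such that $J(X)=F$ and $\nabla J(X)=p$ on $E$.*

The extension in [3] is the convex envelope of $x\mapsto\inf_E\{F+\langle p,x-X\rangle+C\|x-X\|^{1+\nu}\}$. It is semi-algebraic by the Carathéodory and Tarski–Seidenberg theorems.

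### 2.2 Semi-algebraic functions

We use the following standard facts [5].

- Semi-algebraic sets and maps are $C^2$ outside a subset of smaller dimension.
- Taking closures or images under semi-algebraic bijections preserves dimension.
- A positive semi-algebraic function of $\delta>0$ exceeds some power $\delta^q$ near $0$.
- If $J$ is continuous and semi-algebraic on a compact set $B$, with nonempty zero set $K$, then $\operatorname{dist}(\cdot,K)\le C|J|^a$ on $B$ for some $a>0$.

**Lemma 2** ([6, Theorem 3.1], applied on a finite cover of the cluster set). *Let $J:\mathbb R^N\to\mathbb R$ be continuous and semi-algebraic. If $(y^k)$ is bounded and $J(y^k)\to J_\infty$, then for some $\theta\in(\frac12,1)$ and all large $k$,*

$$|J(y^k)-J_\infty|^\theta\le C\operatorname{dist}(0,\partial J(y^k)).$$

**Lemma 3** (Thom stratification [11, 16]). *Let $V:\mathbb R^N\to\mathbb R$ be continuous and semi-algebraic. There is a finite partition of $\mathbb R^N$ into semi-algebraic $C^1$ manifolds, called strata, on each of which $V$ is $C^1$ of constant rank, with the following property. If $S,S'$ are strata, $y_n\in S$ tends to $z\in S'$, and $\ker d(V|_S)(y_n)\to\mathcal T$, then $\mathcal T\supset\ker d(V|_{S'})(z)$.*

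## 3 Convergence analysis

In this section, $(A_\nu)$ holds, $(x^k)$ is a bounded sequence generated by (2), and $\sum_k\|e^k\|^{1+\nu}<\infty$. Let $B$ be a closed ball containing all $x^k$ and $u^k$, with indicator function $\iota_B$. Define

$$H=h-f+\frac{\|\cdot\|^2}{2\gamma},\qquad G=g+\frac{\|\cdot\|^2}{2\gamma}+\iota_B,\qquad V=H^*-G^*.$$

The function $H$ is strongly convex with modulus $\mu=1/\gamma-L$. The function $V$ is finite, continuous and semi-algebraic. Put

$$y^k=p^k-\nabla f(u^k)+u^k/\gamma,\qquad s^k=x^{k+1}-u^k.$$

The sequence $(y^k)$ is bounded, and $x^{k+1}$ minimizes $G-\langle y^k,\cdot\rangle$. Consequently,

$$u^k=\nabla H^*(y^k),\qquad x^{k+1}\in\partial G^*(y^k),\qquad s^k\in\partial(-V)(y^k).\tag{3}$$

**Lemma 4.** *There is $C_0$, depending only on the problem and $B$, such that*

$$V(y^{k+1})\le V(y^k)-\tfrac\mu2\|s^k\|^2+C_0\|e^{k+1}\|^{1+\nu},\tag{4}$$

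$$\Xi(x^{k+1})\le\Xi(x^k)-\tfrac\mu2\|s^k\|^2+C_0\|e^k\|^{1+\nu}.\tag{5}$$

*Proof.* Let $D(x,y)=H(x)+H^*(y)-\langle x,y\rangle$. Since $D(x,y^k)=H(x)-H(u^k)-\langle y^k,x-u^k\rangle$, we have

$$\tfrac\mu2\|x-u^k\|^2\le D(x,y^k)\le C_0\|x-u^k\|^{1+\nu}\qquad(x\in B).$$

For $\nu=0$, the upper bound uses only the local Lipschitz continuity of $H$.

The subgradient inequality for $G^*$ at $y^k$ gives

$$V(y^{k+1})-V(y^k)\le D(x^{k+1},y^{k+1})-D(x^{k+1},y^k),$$

which proves (4). The point $x^{k+1}$ minimizes $\Xi+D(\cdot,y^k)$, and comparison with $x^k$ proves (5). ∎

Let $T_k=C_0\sum_{l>k}\|e^l\|^{1+\nu}$. By (4), $V(y^k)+T_k$ decreases to a finite limit $V_\infty$. Set

$$R_k=V(y^k)+T_k-V_\infty\ge0,\qquad S_j=(2^jR_{2^j})^{1/2}.$$

**Lemma 5.** *For all large $j$,*

$$\sum_{2^j\le k<2^{j+1}}\|s^k\|\le CS_j,\qquad S_{j+1}\le\tfrac12S_j+(2^{j+1}T_{2^j})^{1/2}+C2^{-cj}.$$

*Proof.* Let $n=2^j$. By (4), $\sum_{k\ge n}\|s^k\|^2\le2R_n/\mu$. The Cauchy–Schwarz inequality gives the first claim.

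Moreover, some $k\in[n,2n)$ has $\|s^k\|^2\le2R_n/(\mu n)$. Apply Lemma 2 to $-V$ and put $\beta=1/(2\theta)\in(\frac12,1)$. By (3) and Young's inequality,

$$R_{2n}\le R_k\le T_n+C(R_n/n)^\beta\le T_n+\tfrac18R_n+Cn^{-\beta/(1-\beta)}.$$

Multiply by $2n$, take square roots, and use $\beta/(1-\beta)>1$. ∎

**Proposition 1.** *Under $(A_\nu)$, a bounded sequence generated by (2) has finite length and converges to a critical point if*

$$\sum_k\|e^k\|<\infty\quad\text{and}\quad\sum_j\Big(2^j\sum_{l>2^j}\|e^l\|^{1+\nu}\Big)^{1/2}<\infty.\tag{6}$$

*In particular, this holds if $\|e^k\|=\mathcal O(k^{-\alpha})$ with $\alpha>\alpha_\nu$.*

*Proof.* Lemma 5 gives $\sum_jS_j<\infty$, and hence $\sum_k\|s^k\|<\infty$. As $x^{k+1}-x^k=s^k+e^k$, the length is finite.

Let $x^*$ be the limit and let $p^*\in\partial h(x^*)$ be a cluster point of $(p^k)$. The proximal map has a closed graph, so $x^*\in\mathbf{prox}_{\gamma g}(x^*-\gamma\nabla f(x^*)+\gamma p^*)$. Thus $x^*$ is critical.

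For polynomial noise, the $j$th term of the second series in (6) is $\mathcal O(2^{j(1-\alpha/\alpha_\nu)})$. ∎

We turn to the critical exponent and assume $\nu>0$. Then $\nabla H$ is a homeomorphism of $\mathbb R^N$ with inverse $\nabla H^*$. Call $(u,x)$ a *step* if $x\in\partial G^*(\nabla H(u))$. By (3), each $(u^k,x^{k+1})$ is a step.

**Lemma 6.** *Let $K$ be a compact semi-algebraic set of dimension $d\ge1$ on which $V\circ\nabla H$ is constant, and let $\epsilon>0$ be rational. There are a nonempty compact semi-algebraic set $K'\subset K$ with $\dim K'<d$, a map $\pi$, and an integer $q\ge1$ with the following properties. For all small $\delta>0$ and $\rho=\delta^q$, the map $\pi$ is defined on*

$$\mathcal N(\rho,\delta)=\{u:\operatorname{dist}(u,K)\le\rho,\ \operatorname{dist}(u,K')\ge\delta\},$$

*and all $u,x$ in this set satisfy:*

1. *$\|\pi(u)-u\|\le\delta$;*
2. *$\|\pi(x)-\pi(u)\|\le\rho^{-\epsilon}\|x-u\|$;*
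3. *$\|\pi(x)-\pi(u)\|\le\delta\|x-u\|$ whenever $(u,x)$ is a step and $\|x-u\|\le\rho$.*

*Proof.* **Construction of $\pi$.** Stratify $V$ by Lemma 3. By generic smoothness, we can choose $K'$ so that:

- $M=K\setminus K'$ and $Z=\nabla H(M)$ are $C^2$ manifolds of dimension $d$;
- $\nabla H:M\to Z$ is a $C^2$ diffeomorphism;
- each point of $Z$ has a neighborhood in $Z$ contained in one stratum.

Fix $w\in M$ and $z=\nabla H(w)$. If $v\in T_wM$ has image $v'\in T_zZ$, strong monotonicity gives $\langle v,v'\rangle\ge\mu\|v\|^2$. Therefore

$$\mathbb R^N=T_wM\oplus(T_zZ)^\perp.$$

Let $A(w)$ be the projection onto the first summand along the second. Let $P$ be the nearest-point map onto $M$, which is $C^1$ on a semi-algebraic open neighborhood of $M$. Define

$$\pi(u)=P(u)+A(P(u))\,(u-P(u)).$$

This map is $C^1$ and semi-algebraic. For $w\in M$ it satisfies $\pi(w)=w$ and $d\pi(w)=A(w)$.

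**Fixed $\delta$.** We claim that 1–3 hold for all sufficiently small $\rho$. As $\rho\downarrow0$, the compact sets $\mathcal N(\rho,\delta)$ decrease to a compact subset of $M$. They thus eventually lie in the domain of $\pi$, and 1 and 2 follow.

Suppose that 3 fails for arbitrarily small $\rho$. Then there are steps $(u_n,x_n)\to(w,w)$, with $w\in M$, such that

$$\frac{x_n-u_n}{\|x_n-u_n\|}\to v,\qquad\|A(w)v\|\ge\delta.$$

The points $y_n=\nabla H(u_n)$ tend to $z=\nabla H(w)$. We may assume that they lie in one stratum $S$ and that $\ker d(V|_S)(y_n)\to\mathcal T$.

The function $G^*=H^*-V$ is $C^1$ on $S$, and $G^*-\langle x_n,\cdot\rangle$ is minimal at $y_n$. Hence $d(V|_S)(y_n)$ is the restriction of $\langle u_n-x_n,\cdot\rangle$ to $T_{y_n}S$. It follows that $v\perp\mathcal T$.

Near $z$, the manifold $Z$ lies in one stratum, and $V$ is constant on $Z$. Lemma 3 therefore gives $T_zZ\subset\mathcal T$. So $v\perp T_zZ$ and $A(w)v=0$, a contradiction.

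**Dependence on $\delta$.** The set of $(\rho,\delta)\in(0,1]^2$ for which $\pi$ is defined on $\mathcal N(\rho,\delta)$ and 1–3 hold is semi-algebraic. It is stable under decreasing $\rho$. The supremum of the allowed $\rho$ is thus a positive semi-algebraic function of $\delta$, and it exceeds some $\delta^q$ near $0$. ∎

**Proposition 2.** *Let $(A_\nu)$ hold with $0<\nu<1$. If $\|e^k\|=\mathcal O(k^{-\alpha_\nu})$, then every bounded sequence generated by (2) converges to a critical point.*

*Proof.* Here $T_k=\mathcal O(1/k)$, so Lemma 5 gives $S_j=\mathcal O(1)$. Thus

$$|V(y^k)-V_\infty|=\mathcal O(1/k),\qquad\|s^k\|=\mathcal O(k^{-1/2}),\qquad\sum_{n\le k<2n}\|s^k\|=\mathcal O(1).\tag{7}$$

The compact set $K_0=\{u\in B:V(\nabla H(u))=V_\infty\}$ contains the cluster points of $(u^k)$. By (7) and Section 2.2, $\operatorname{dist}(u^k,K_0)=\mathcal O(k^{-a})$ for some $a>0$.

Among the nonempty compact semi-algebraic sets $K\subset K_0$ with $\operatorname{dist}(u^k,K)=\mathcal O(k^{-a})$ for some $a>0$, choose one of least dimension. If $K$ is finite, then $(u^k)$ converges, because $u^{k+1}-u^k\to0$.

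Otherwise, apply Lemma 6 with $\epsilon<\alpha_\nu-1$. Choose $a\in(0,1)$ so small that, for large $k$, the numbers $\|s^k\|$ and $\|e^{k+1}\|$ and the distances from $u^k,x^{k+1},u^{k+1}$ to $K$ are all at most $k^{-a}$. Put $\delta_k=k^{-a/q}$. If

$$\operatorname{dist}(u^k,K')\ge3\delta_k,\tag{8}$$

then these three points lie in $\mathcal N(k^{-a},\delta_k)$, and

$$\|\pi(u^{k+1})-\pi(u^k)\|\le\delta_k\|s^k\|+k^\epsilon\|e^{k+1}\|.\tag{9}$$

By (7), the sum of the right side over $k\ge n$ is $\mathcal O(n^{-b})$, where $b=\min\{a/q,\ \alpha_\nu-1-\epsilon\}>0$.

Since $\dim K'<\dim K$, minimality gives arbitrarily large $n$ with $\operatorname{dist}(u^n,K')\ge n^{-b/2}$. Fix a sufficiently large such $n$, so that (8) holds at $n$. If (8) holds at $n,\dots,k$, then (9) and property 1 give

$$\|u^{k+1}-u^n\|\le\delta_k+\delta_n+Cn^{-b}\le(C+2)n^{-b}.$$

Hence $\operatorname{dist}(u^{k+1},K')\ge n^{-b/2}-(C+2)n^{-b}\ge3\delta_{k+1}$. By induction, (8) and (9) hold for all $k\ge n$.

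It follows that $\pi(u^k)$ converges. Since $\|u^k-\pi(u^k)\|\le\delta_k\to0$, both $(u^k)$ and $(x^k)$ converge. The limit is critical, as in Proposition 1. ∎

**Remark 1.** The scheme of [18, Section 4.4] reads $x^{k+1}\in\mathbf{prox}_{\gamma g}(\gamma\bar y^k+\tilde e^k)$ with $\bar y^k\in\partial H(x^k)$. It is the instance of (2) with $y^k=\bar y^k+\tilde e^k/\gamma$ and $u^k=\nabla H^*(y^k)$. If $\nabla h$ is Lipschitz, then $\nabla H$ is bi-Lipschitz and the two noise models are equivalent.

For every $\nu$, the Lipschitz continuity of $\nabla H^*$ gives $\|e^k\|\le C\|\tilde e^k\|$ and $D(x^k,y^k)\le C\|\tilde e^k\|^2$. The proof of Proposition 1 then applies with $\|\tilde e^k\|^2$ in place of $\|e^k\|^{1+\nu}$. So $\alpha>1$ remains sufficient for errors made only inside the proximal map. The lower bounds below concern errors in the point at which $h$ is linearized.

## 4 Lower bounds for the inexact DC algorithm

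In all examples, $f=0$, both $g$ and $h$ are convex, and $\Xi$ is coercive. We choose a convenient $\gamma$. Any other stepsize is obtained by multiplying $g$ and $h$ by a common constant.

### 4.1 Nonsmooth concave part and random noise

We work in $\mathbb C^3$, with $\mathbf 1=(1,1,1)$. Set

$$d^0=(6,4,1),\quad w^0=(-1,1,2),\qquad d^1=(6,1,4),\quad w^1=(-1,2,1),\qquad\lambda=0.98.$$

For $i=0,1$, define

$$m_i(x)=\frac1{11}\sum_ld^i_lx_l,\qquad z_i(x)=\frac1{14}\sum_ld^i_lw^i_lx_l,\qquad Q_i=\frac{11}2|m_i|^2+7\lambda|z_i|^2.$$

Let $g$ be the indicator function of the polydisc $\{x:|x_l|\le1,\ l=1,2,3\}$, and let

$$h=\max\{Q_0,Q_1\}.$$

In (2) we take $p^k=\nabla Q_j(u^k)$, where $j$ is the smallest maximizing index.

For the weights $d^i$, the vectors $\mathbf 1$ and $w^i$ are orthogonal, with squared norms $11$ and $14$. Bessel's inequality gives

$$11-2Q_i(x)\ge\sum_ld_l^i(1-|x_l|^2)+(1-\lambda)\sum_ld^i_l|x_l-m_i(x)|^2.$$

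So the minimizers of $\Xi$ form the circle $\mathcal C=\{e^{\mathrm i\psi}\mathbf 1:\psi\in\mathbb R\}$, on which $Q_0=Q_1=11/2$, and

$$\Xi-\min\Xi\ge c\operatorname{dist}(\cdot,\mathcal C)^2.\tag{10}$$

For $\phi\in\mathbb R^3$, write $e^{\mathrm i\phi}=(e^{\mathrm i\phi_l})_l$. We say that $\phi$ has *type $i$* and *size $\sigma>0$* if

$$z_i(\phi)=\sigma,\qquad|z_{1-i}(\phi)-\tfrac87\sigma|\le\sigma/200.$$

The forms $z_0,z_1$ are coordinates on $\mathbb R^3/\mathbb R\mathbf 1$. For small sizes, the distance from $x=e^{\mathrm i\phi}$ to $\mathcal C$ is therefore comparable to $\sigma$, and

$$c\sigma^2\le\Xi(x)-\min\Xi\le C\sigma^2,\qquad|(Q_0-Q_1)(x)|\le C\sigma^2,\qquad\|\nabla(Q_0-Q_1)(x)\|\ge1.\tag{11}$$

The first inequality is (10). The two upper bounds hold because each $Q_i$, restricted to the torus, is smooth and maximal on $\mathcal C$. The last norm equals $\|d^0-d^1\|=3\sqrt2$ on $\mathcal C$.

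**Lemma 7.** *There are $\gamma,\bar\sigma,\varepsilon>0$ with the following property. Suppose that $x^k=e^{\mathrm i\phi}$, where $\phi$ has type $i$ and size $\sigma\le\bar\sigma$. Suppose also that $\|e^k\|\le\varepsilon\sigma$ and that the index $j$ is used. Then $x^{k+1}=e^{\mathrm i\phi^+}$, where $\phi^+$ has type $j$ and a size $\sigma^+$ with*

$$\frac{\sigma^+}\sigma\in\begin{cases}[0.97,\,0.99],&j=i,\\ [1.11,\,1.13],&j\ne i,\end{cases}\qquad\text{and}\qquad0.01\sigma\le\phi_1^+-\phi_1\le\sigma.$$

*Proof.* The $l$th coordinate of $\nabla Q_j(u)$ is $d_l^j\big(m_j(u)+\lambda z_j(u)w_l^j\big)$. For $\gamma\ge1$ and $u$ near $\mathcal C$, every coordinate of $u+\gamma\nabla Q_j(u)$ has modulus greater than one. The projection onto the polydisc thus keeps only its argument.

This map commutes with multiplication by $e^{\mathrm i\psi}$, so we may expand it at $\mathbf 1$. Uniformly in $\gamma\ge1$, we obtain

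$$\phi^+=\hat\phi+\mathcal O(\sigma/\gamma+\sigma^2+\|e^k\|),\qquad\hat\phi=m_j(\phi)\mathbf 1+\lambda z_j(\phi)w^j.$$

Direct calculation gives

$$z_j(\hat\phi)=\lambda z_j(\phi),\qquad z_{1-j}(\hat\phi)=\tfrac87\lambda z_j(\phi),\qquad\hat\phi_1-\phi_1=\big(\tfrac{49}{33}-\lambda\big)z_j(\phi)-\tfrac{14}{33}z_{1-j}(\phi).$$

The first quantity equals $0.98\sigma$ if $j=i$, and lies in $[1.115\sigma,1.125\sigma]$ otherwise. The last lies in $[0.017\sigma,0.16\sigma]$ in both cases.

Take $\gamma$ large and $\bar\sigma,\varepsilon$ small, so that the remainder changes each of the three quantities by at most $10^{-3}\sigma$. All claims follow. ∎

Fix these constants, with $\bar\sigma<1$ so small that (11) holds for sizes up to $2\bar\sigma$.

**Proposition 3.** *Start from $x^0=e^{\mathrm i\sigma_0w^0}$, with $\sigma_0>0$ sufficiently small. Let $(\xi^k)$ be independent copies of a rotation-invariant random vector $\xi\in\mathbb R^6$ with $\mathbb E\|\xi\|^2<\infty$ and $\mathbb P(\xi=0)=0$. Let $(\eta_k)$ be positive and nonincreasing.*

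1. *If $e^k\equiv0$, then $(x^k)$ converges linearly to a point of $\mathcal C$.*
2. *If $e^k=\eta_k\xi^k$ and $\sum_k\sqrt{\eta_k}<\infty$, then $(x^k)$ almost surely has finite length.*
3. *If $e^k=\eta_k\xi^k$ and $\sum_k\sqrt{\eta_k}=\infty$, then the cluster set of $(x^k)$ is the whole circle $\mathcal C$ with probability at least*
$$1-C\Big(\frac{\eta_0^2}{\sigma_0^2}+\sum_k\eta_k\Big),$$
*where $C$ depends only on the law of $\xi$.*

*Proof.* Fix a small $\varepsilon'>0$. We define the sizes $\sigma_k$ of the iterates inductively, on the events

$$\Omega_k=\Big\{\|e^l\|\le\varepsilon\sigma_l\text{ for all }l<k,\quad\sum_{l<k}\|e^l\|\le\varepsilon'\Big\}.$$

Suppose that $\sigma_{k-1}\le\bar\sigma$. On $\Omega_k$, Lemma 7 gives $x^k=e^{\mathrm i\phi^k}$, where $\phi^k$ has a type and a size $\sigma_k\le2\bar\sigma$. By (5), applied with a fixed ball, and by (11), we get $\sigma_k^2\le C(\sigma_0^2+\varepsilon')$. For small $\sigma_0$ and $\varepsilon'$, this gives $\sigma_k\le\bar\sigma$, and the induction continues.

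(1) Without noise, Lemma 7 gives $\|s^k\|\ge c\sigma_k$. By (5) and (11), $\Xi(x^k)-\min\Xi$ decays geometrically. By (5) again, so does $\|s^k\|$.

(2) We have $\mathbb E\sum_k\|e^k\|<\infty$. Jensen's inequality and monotonicity give

$$\mathbb E\sum_j\Big(2^j\sum_{l>2^j}\|e^l\|\Big)^{1/2}\le C\sum_j\sum_{i\ge j}2^{(i+j)/2}\sqrt{\eta_{2^i}}\le C\sum_i2^i\sqrt{\eta_{2^i}}<\infty.$$

So (6) holds almost surely, and Proposition 1 applies.

(3) **The noise causes switching.** On $\Omega_k$, (11) gives

$$\eta_k^{-1}(Q_0-Q_1)(x^k+\eta_k\xi^k)=\langle v^k,\xi^k\rangle+\mathcal O\big(\sigma_k^2/\eta_k+\eta_k\|\xi^k\|^2\big),$$

where $v^k$ is determined by the past and $\|v^k\|\ge1$. The law of $\langle v,\xi\rangle$ is the same for all unit vectors $v$, is symmetric, and has no atom at zero.

Hence there is $\vartheta>0$ with the following property. If $\eta_k\le\vartheta$ and $\sigma_k^2\le\vartheta\eta_k$, then each index is used with conditional probability at least $0.4$. We may assume $\eta_0\le\vartheta$, since otherwise the claim is void for large $C$.

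**The size stays above the noise.** Let $W_k=\sigma_k^{-2}$ on $\Omega_k$, and $W_k=0$ elsewhere. Note that

$$0.6\,(0.97)^{-2}+0.4\,(1.11)^{-2}<0.97.$$

If $\sigma_k^2\le\vartheta\eta_k$, the conditional mean of $W_{k+1}$ is therefore at most $0.97W_k$. Otherwise, $W_{k+1}\le2/(\vartheta\eta_k)$. Since $(\eta_k)$ is nonincreasing,

$$\mathbb EW_k\le(0.97)^k\sigma_0^{-2}+C/\eta_k.\tag{12}$$

Let $\Omega_\infty=\bigcap_k\Omega_k$. By Markov's inequality and independence,

$$\mathbb P(\Omega_\infty^c)\le\frac{\mathbb E\|\xi\|^2}{\varepsilon^2}\sum_k\eta_k^2\,\mathbb EW_k+\frac{\mathbb E\|\xi\|}{\varepsilon'}\sum_k\eta_k\le C\Big(\frac{\eta_0^2}{\sigma_0^2}+\sum_k\eta_k\Big).$$

**The iterates rotate forever.** Put $\Lambda_n=\sum_{k\le n}\sqrt{\eta_k}$, which tends to infinity. By (12),

$$\mathbb E[1_{\Omega_\infty}\eta_k/\sigma_k]\le\eta_k(\mathbb EW_k)^{1/2}=\mathcal O(\sqrt{\eta_k}).$$

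Fatou's lemma gives $\liminf_n\Lambda_n^{-1}\sum_{k\le n}\eta_k/\sigma_k<\infty$ almost surely on $\Omega_\infty$. By the Cauchy–Schwarz inequality,

$$\Lambda_n\le\Big(\sum_{k\le n}\sigma_k\Big)\Big(\Lambda_n^{-1}\sum_{k\le n}\frac{\eta_k}{\sigma_k}\Big).$$

Thus $\sum_k\sigma_k=\infty$ almost surely on $\Omega_\infty$, and Lemma 7 gives $\phi_1^k\to\infty$.

On $\Omega_\infty$, (5) also gives $x^{k+1}-x^k\to0$, so $\sigma_k\to0$ by Lemma 7. The iterates therefore approach $\mathcal C$, while $\phi_1^k$ tends to infinity with vanishing increments. Their cluster set is $\mathcal C$. ∎

### 4.2 Concave part with a Hölder gradient

Fix a rational $\nu\in(0,1)$, and put

$$r=1+\frac1\nu>2,\qquad\kappa=\frac r2>1.$$

Let $\mathcal R_\phi$, for $\phi\in\mathbb R^{m+1}$, multiply each coordinate of $\mathbb C^n$ by a character $e^{\mathrm i\langle l,\phi\rangle}$ with $l\in\mathbb Z^{m+1}$. These maps form a semi-algebraic family.

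Call a pair of curves $x,y:[0,\bar t\,]\to\mathbb C^n$ *admissible* if both are semi-algebraic and analytic at $0$, with $x'(0)=y'(0)=0$, and if for all $t$ and $\phi$,

$$\langle x-\mathcal R_\phi x,\ y\rangle\ge c\big(\|x-\mathcal R_\phi x\|^2+\|y-\mathcal R_\phi y\|^r\big).\tag{13}$$

The next lemma turns an admissible pair into a convex function.

**Lemma 8.** *Let $(x,y)$ be admissible. Let $\zeta$ be a real semi-algebraic function, analytic at $0$, such that $\zeta'(0)=1$ and $\langle x,y'\rangle+\zeta$ is a polynomial. Put*

$$X=(\mathcal R_\phi x(t),\zeta(t)),\qquad Y=(\mathcal R_\phi y(t),t).$$

*After decreasing $\bar t$, for every large $\gamma$ there is a convex semi-algebraic function $J$ on $\mathbb C^n\times\mathbb R$, with $\nu$-Hölder gradient, such that $\nabla J(X)+X/\gamma=Y$ for all $\phi$ and all $t\le\bar t$.*

*Proof.* Let $\Gamma$ be a polynomial primitive of $\langle x,y'\rangle+\zeta$, and put $F=\langle X,Y\rangle-\Gamma(t)$. Consider a second parameter $(\tilde\phi,\tilde t)$, and set

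$$v=x(\tilde t)-\mathcal R_{\tilde\phi-\phi}x(\tilde t),\qquad w=y(\tilde t)-\mathcal R_{\tilde\phi-\phi}y(\tilde t).$$

Substitution gives

$$\tilde F-F-\langle Y,\tilde X-X\rangle=\langle v,y(t)\rangle+\int_{\tilde t}^t\Big(\langle x(s)-x(\tilde t),y'(s)\rangle+\zeta(s)-\zeta(\tilde t)\Big)ds.$$

For small $\bar t$, the integral is at least $(t-\tilde t)^2/3$. By (13),

$$\langle v,y(t)\rangle\ge c(\|v\|^2+\|w\|^r)-\|v\|\,|t-\tilde t|\sup_{[0,\bar t\,]}\|y'\|.$$

Since $y'(0)=0$, the last term is absorbed by the positive terms when $\bar t$ is small. We also have $\|\tilde X-X\|\le\|v\|+C|t-\tilde t|$ and $\|\tilde Y-Y\|\le\|w\|+C|t-\tilde t|$. As $r>2$, there is $c_1>0$ with

$$\tilde F-F-\langle Y,\tilde X-X\rangle\ge c_1\big(\|\tilde X-X\|^2+\|\tilde Y-Y\|^r\big).$$

Now replace $(X,Y,F)$ by $\big(X,\ Y-X/\gamma,\ F-\|X\|^2/(2\gamma)\big)$. This lowers the left side by $\|\tilde X-X\|^2/(2\gamma)$. For $\gamma\ge1/c_1$, at least half of the right side remains. Since $X$ is bounded and $r>2$, that half dominates a positive multiple of $\|\tilde Y-Y-(\tilde X-X)/\gamma\|^r$. Lemma 1 applies. ∎

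We now build the gears. Fix $m\ge1$, and choose $n_0>0$ so that all $n_j=n_0\kappa^j$, $0\le j\le m$, are even integers. Put

$$\ell_j=t^{n_j}\quad(0\le j\le m),\qquad\rho_0=1,\qquad\rho_j=\ell_j\quad(1\le j\le m).$$

These choices give

$$\ell_{j-1}^{\,r}=\ell_j^2,\qquad\ell_m^2/\ell_{m-1}=\ell_m^{\alpha_\nu}.\tag{14}$$

The action on $\mathbb C^{3m+2}$ and two polynomial curves $a,y$ are defined by the table.

| Coordinate | Character | $a(t)$ | $y(t)$ |
|---|---|---|---|
| wheel $j$, $0\le j\le m$ | $e^{\mathrm i\phi_j}$ | $\rho_j$ | $\rho_j$ |
| link $(j,\pm)$, $1\le j\le m$ | $e^{\mathrm i(\phi_j\pm\phi_{j-1})}$ | $\ell_j$ | $\mp\ell_{j-1}/8$ |
| drive | $e^{\mathrm i\phi_m}$ | $0$ | $\ell_{m-1}$ |

Let $\mathbf d$ be the unit vector of the drive coordinate. Fix an even integer $q\ge2$, and put $t^+=t(1-t^q)$.

**Lemma 9.** *For small $\tau>0$ and $\bar t>0$, there are angles $\delta(t)=(\delta_0,\dots,\delta_m)\in[-\pi/6,\pi/6]^{m+1}$ and a real function $\chi(t)=\mathcal O(\ell_m^2)$ such that*

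$$\tan\delta_0=\tau\ell_0\ell_m,\qquad\ell_1(t^+)\sin\delta_1=4\tau\ell_m,\tag{15}$$

*and both $(a,y)$ and $(b,y)$ are admissible, where*

$$b(t)=\mathcal R_{\delta(t)}\Big(a(t^+)-\mathrm i\frac{\chi(t)}{\ell_{m-1}(t)}\mathbf d\Big).$$

*Proof.* Let $P_j=\rho_j(t^+)\rho_j(t)$ and $B_j=\frac14\ell_j(t^+)\ell_{j-1}(t)$. The table gives $\langle\mathcal R_\phi b,y\rangle=\Pi(\delta+\phi)$, where

$$\Pi(\theta)=\sum_{j=0}^mP_j\cos\theta_j+\sum_{j=1}^mB_j\sin\theta_j\sin\theta_{j-1}+\chi\sin\theta_m.$$

**Choice of the angles.** We make $\delta$ a critical point of $\Pi$ by solving

$$P_j\tan\delta_j=B_j\sin\delta_{j-1}+B_{j+1}\sin\delta_{j+1}\qquad(0\le j\le m).\tag{16}$$

For $j=0$ the first term on the right is absent. For $j=m$ the second is replaced by $\chi$.

Prescribe $\delta_0$ by (15). The equation for $j=0$ is then the second formula in (15). The equations for $1\le j<m$ successively determine $\sin\delta_{j+1}$, and they give

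$$\ell_{j+1}(t^+)|\sin\delta_{j+1}|\le4\ell_j|\tan\delta_j|+\ell_{j-1}|\sin\delta_{j-1}|.$$

Take $\bar t$ so small that $\ell_j(t^+)\ge\frac34\ell_j(t)$ for all $j$. As long as the preceding sines have modulus at most $1/2$, induction yields $\ell_j|\sin\delta_j|\le C_m\tau\ell_m$, where $C_m$ depends only on $m$. Since $\ell_m\le\ell_j$, the choice $\tau\le1/(2C_m)$ keeps all sines in $[-\frac12,\frac12]$. The equation for $j=m$ defines $\chi$ and gives $\chi=\mathcal O(\ell_m^2)$.

At each stage, $\sin\delta_j$ is a bounded quotient of semi-algebraic functions analytic in $t^2$. So $\sin\delta_j$ and $\cos\delta_j$ are semi-algebraic and analytic in $t^2$. The same holds for $\chi/\ell_{m-1}$, and hence for $a$, $b$ and $y$. In particular, their derivatives vanish at $0$.

**Verification of (13).** Put

$$\omega_j=|1-e^{\mathrm i\phi_j}|,\qquad\mathcal E=\sum_{j=0}^m\rho_j^2\omega_j^2,\qquad v_j=\sin(\delta_j+\phi_j)-\sin\delta_j.$$

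Using (16) and the identity $\cos\theta+\tan\delta_j\sin\theta=\cos(\theta-\delta_j)/\cos\delta_j$, we obtain

$$\Pi(\delta)-\Pi(\delta+\phi)=\sum_{j=0}^m\frac{P_j}{2\cos\delta_j}\,\omega_j^2-\sum_{j=1}^mB_jv_jv_{j-1}.$$

Here $P_j\ge\frac34\rho_j^2$, $0\le B_j\le\frac14\rho_j\rho_{j-1}$ and $|v_j|\le\omega_j$. Therefore

$$\langle b-\mathcal R_\phi b,\ y\rangle\ge\tfrac38\mathcal E-\tfrac14\mathcal E=\tfrac18\mathcal E.$$

The character of link $(j,\pm)$ differs from $1$ by at most $\omega_j+\omega_{j-1}$, and $\ell_j\le\min\{\rho_j,\rho_{j-1}\}$. The drive coordinate of $b$ is $\mathcal O(\ell_m)$. Coordinate by coordinate, this gives $\|b-\mathcal R_\phi b\|^2\le C\mathcal E$. In the same way, $r>2$ and the first identity in (14) give $\|y-\mathcal R_\phi y\|^r\le C\mathcal E$.

This proves (13) for $(b,y)$. The same calculation with $t^+=t$, $\delta=0$ and $\chi=0$ proves it for $(a,y)$. ∎

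**Proposition 4.** *Let $\nu\in(0,1)$ be rational and $\kappa=(1+\nu)/(2\nu)$. Each of the following occurs for a problem satisfying $(A_\nu)$ in which $f=0$, $\Xi$ is coercive, and $g$ is also convex with a locally $\nu$-Hölder gradient.*

1. *For any $m\ge1$, in dimension $6m+5$, a bounded sequence generated by (2) has a circle as its cluster set, while*
$$\|e^k\|=\mathcal O\big(k^{-\alpha_\nu/(1+\kappa^{-m})}\big).$$
2. *In dimension $11$, a bounded sequence generated by (2) has infinite length, while $\|e^k\|=\mathcal O(k^{-\alpha_\nu})$.*

*Proof.* Apply Lemma 8 to $(a,y)$ with $\zeta(t)=t$, and call the resulting function $h$.

Next, let $\mathcal P$ be the Taylor polynomial of degree $2n_m$ of $\langle b,y'\rangle$ at $0$, and set

$$\zeta_b=t^++\mathcal P-\langle b,y'\rangle=t^++\mathcal O(\ell_m^2).$$

Then $\langle b,y'\rangle+\zeta_b$ is a polynomial. Apply Lemma 8 to $(b,y)$ and $\zeta_b$, with the same large $\gamma$, and call the resulting function $g$.

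Add to $g$ the squared distance to a ball containing all the interpolation points. This leaves its gradient at those points unchanged. It also makes $g-h$ coercive, because $h\le C(1+\|\cdot\|^{1+\nu})$.

For $u=(\mathcal R_\phi a(t),t)$ and $x=(\mathcal R_\phi b(t),\zeta_b(t))$, we have

$$u+\gamma\nabla h(u)=\gamma\,(\mathcal R_\phi y(t),t)=x+\gamma\nabla g(x).$$

Since $g$ is convex, $x=\mathbf{prox}_{\gamma g}(u+\gamma\nabla h(u))$.

Take a small $t_0>0$ and $\phi^0=0$, and define

$$t_{k+1}=t_k^+,\qquad\phi^{k+1}=\phi^k+\delta(t_k),$$

$$u^k=(\mathcal R_{\phi^k}a(t_k),\,t_k),\qquad x^{k+1}=(\mathcal R_{\phi^k}b(t_k),\,\zeta_b(t_k)),\qquad x^0=u^0.$$

These sequences are bounded and satisfy (2) with $e^k=u^k-x^k$. The points $u^{k+1}$ and $x^{k+1}$ differ only in the drive coordinate and the last coordinate. By (14),

$$\|e^{k+1}\|\le\frac{|\chi(t_k)|}{\ell_{m-1}(t_k)}+|\zeta_b(t_k)-t_{k+1}|=\mathcal O\big(t_k^{\alpha_\nu n_m}\big).\tag{17}$$

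Finally, $t_k\downarrow0$ and $t_{k+1}^{-q}-t_k^{-q}\to q$, so $t_k^q\sim1/(qk)$.

(1) Choose $q=n_0+n_m$. Then (17) is the stated bound. By (15), $\delta_0(t_k)\sim\tau/(qk)$. Wheel $0$ has modulus one, and its argument tends to infinity with vanishing increments. All other coordinates tend to zero, so the cluster set is a circle.

(2) Choose $m=1$ and $q=n_1$. Then (17) gives $\|e^k\|=\mathcal O(k^{-\alpha_\nu})$. By (15), wheel $1$ moves at step $k$ by at least $\ell_1(t_{k+1})\sin\delta_1(t_k)=4\tau t_k^q\sim4\tau/(qk)$. Hence the length is infinite. ∎

### 4.3 The critical exponent

**Theorem 1** (Sharp noise exponent). *Fix $\nu\in[0,1]$ and $\alpha>0$. Consider all problems satisfying $(A_\nu)$, in all dimensions, and all bounded sequences generated by (2) with $\|e^k\|=\mathcal O(k^{-\alpha})$.*

1. *If $\nu\in\{0,1\}$, all these sequences converge if and only if $\alpha>2/(1+\nu)$.*
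2. *If $0<\nu<1$, all these sequences converge if and only if $\alpha\ge2/(1+\nu)$.*
3. *If $\nu$ is rational, all these sequences have finite length if and only if $\alpha>2/(1+\nu)$.*

*Proof.* Sufficiency follows from Propositions 1 and 2. We prove necessity.

For $\nu=1$, take $f=g=h=0$ on $\mathbb R$, as in [18]. Choose $e^k=\pm1/(k+1)$ so that the partial sums are bounded and do not converge.

For $\nu=0$, apply Proposition 3(3) with $\xi$ uniform in the unit ball and $\eta_k=\eta_0(k+1)^{-2}$, where $\eta_0$ is small. Some realization has $\|e^k\|\le\eta_0(k+1)^{-2}$ and does not converge. In both of these cases, the length is also infinite.

Let $0<\nu<1$ and $\alpha<\alpha_\nu$. Choose a rational $\nu'\in[\nu,1)$ with $\alpha<\alpha_{\nu'}$, and apply Proposition 4(1) to $\nu'$ with $m$ large. Since $(A_{\nu'})$ implies $(A_\nu)$, this gives a nonconvergent sequence in the class. For rational $\nu\in(0,1)$, Proposition 4(2) gives infinite length for every $\alpha\le\alpha_\nu$. ∎

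## 5 Conclusion

When noise is added to the iterates, the Lipschitz assumption on $\nabla h$ in [18] cannot be weakened to any smaller Hölder exponent while keeping the condition $\alpha>1$. Over all dimensions, the critical exponent is $2/(1+\nu)$. For a nonsmooth concave part, independent Gaussian errors of order $k^{-2}$ can prevent convergence even near global minimizers with quadratic growth.

For $0<\nu<1$, our nonconvergent examples use designed noise, and their dimension grows as $\alpha\uparrow\alpha_\nu$. We have not determined the critical exponent for convergence in a fixed dimension in that range.

## References

1. N. T. An, N. M. Nam. Convergence analysis of a proximal point algorithm for minimizing differences of functions. *Optimization* 66 (2017).
2. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).
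3. D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274 (2018); arXiv:1706.02235.
4. S. Banert, R. I. Boţ. A general double-proximal gradient algorithm for d.c. programming. *Math. Program.* 178 (2019).
5. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
6. J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17 (2007).
7. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022).
8. E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
9. Z. Feng, Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084.
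10. O. P. Ferreira, B. S. Mordukhovich, W. M. S. Santos, J. C. O. Souza. An inexact boosted difference of convex algorithm for nondifferentiable functions. arXiv:2412.05697.
11. K. Kurdyka, A. Parusiński. $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. *C. R. Acad. Sci. Paris* 318 (1994).
12. L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
13. H. A. Le Thi, V. N. Huynh, T. Pham Dinh. Convergence analysis of difference-of-convex algorithm with subanalytic data. *J. Optim. Theory Appl.* 179 (2018).
14. D. Liberzon. *Switching in Systems and Control.* Birkhäuser, 2003.
15. T. Liu, T. K. Pong, A. Takeda. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Comput. Optim. Appl.* 73 (2019); arXiv:1804.07213.
16. T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42 (1998).
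17. J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.
18. T. Sun, H. Jiang, L. Cheng, W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072.
19. J. F. Toland. Duality in nonconvex optimization. *J. Math. Anal. Appl.* 66 (1978).
20. J. Xu, G. Li, T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.
21. L. Yang, J. Hu, K.-C. Toh. An inexact Bregman proximal difference-of-convex algorithm with two types of relative stopping criteria. arXiv:2406.04646.
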